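# Self Regenerative Sampling and the Black-Box Cost of Normalizing Constants

Claude

*Autonomous unpublished manuscript*

**Summary**

We determine how accurately a normalizing constant can be computed with $N$ calls to a base distribution and one proposal kernel. Both are black boxes, and the answer must be a lower confidence bound that stays valid under bounded changes of the reference measure. For every such problem and every $N$, the least error is given by an explicit variational formula, up to absolute constant factors and an additive $N^{-1/2}$. It is attained by the self regenerative method of Sahu and Zhigljavsky, applied to a Metropolis chain whose stationary distribution is chosen for the problem. This chain can be made to regenerate, from every starting point, within $N+1$ calls on average.

A converse to the Markov chain method follows. If any algorithm in this model achieves a small error with $N$ calls, then a Metropolis chain has spectral gap at least $1/(6N)$ on a distribution that covers the base and most of the target. When the proposal is reversible for the base, every regular estimator has asymptotic variance at least $(2.276\ldots-o(1))H^2$ as the relative entropy $H$ of the target grows, and the constant is sharp. An adaptive version learns the auxiliary distribution within a given finite family, with polynomial overhead and no mixing assumption.

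Key Words: Adaptive method; Lower bound; Metropolis–Hastings algorithm; Normalizing constant; Regeneration; Uniform ergodicity.

## 1 Introduction

Marginal likelihoods, partition functions and rare event probabilities are all normalizing constants. They are usually computed by moving from a tractable base distribution $\psi$ towards the target $\pi$ with a proposal kernel $Q$. Annealing, tempering, particle methods and nested sampling organize these moves in different ways. We ask what the best organization costs on a given problem, and whether a simple Markov chain achieves that cost.

Sahu and Zhigljavsky (2003) proposed running an auxiliary chain with the wrong stationary distribution and repeating each of its states a geometric number of times. Their self regenerative (SR) algorithm uses independent draws from $\psi$ as the auxiliary chain. They proved uniform ergodicity when $d\pi/d\psi$ is bounded, gave examples in which SR outperforms other samplers, and adapted it at points where it gets stuck. Their analysis leaves open how good the construction is when the auxiliary chain may also move locally.

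We show that it is then optimal up to absolute constants and an additive error $N^{-1/2}$, at every finite budget $N$. The comparison is with all algorithms that use $\psi$ and $Q$ as black boxes and give valid lower confidence bounds in the sense of Section 2.2. The optimal error has a formula that mentions no algorithm. Moreover, the auxiliary chain can be chosen to forget its starting point in $O(N)$ calls, wherever it starts. Thus success by any method implies rapid mixing of a Metropolis chain. The auxiliary distribution depends on the problem, as the competing algorithm may.

Earlier optimality results concern narrower classes or long run variances. Peskun (1973) compares reversible chains with a fixed target. Greenwood and Wefelmeyer (1999) give information bounds for one observed reversible chain. Webber *et al.* (2020) minimize the asymptotic variance over weighted ensemble schemes, and Chak *et al.* (2023) minimize it over auxiliary distributions for a Langevin diffusion. Finite sample results for independent draws are due to Chatterjee and Diaconis (2018) and Block and Shetty (2026). Guo *et al.* (2026) obtain worst case bounds when exact tempered samples are available. Sinclair and Jerrum (1989) turn approximate counts into a rapidly mixing chain, but need self-reducibility and counts for the subproblems. Our converse needs only the one constant and keeps the given proposal.

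Several ingredients are borrowed. The sampler is a close relative of umbrella sampling (Torrie and Valleau, 1977), the Restore process (Wang *et al.*, 2021) and the importance Markov chain (Andral *et al.*, 2024). Treating the reference measure as unknown follows Kong *et al.* (2003). The weights in our lower bound are those of Bennett (1976). The duality between optimal conductances and Lipschitz functions appears in Bouchitté and Buttazzo (2001) and Sun *et al.* (2006). Here we use its optimality condition as a drift condition.

Section 2 describes the sampler and its competitors. Section 3 states the main results and Section 4 treats adaptation. Section 5 contains examples, including the entropy bound, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2 The SR Algorithm with Local Moves

### 2.1 Description

Let $\psi$ be a probability measure and $Q$ a Markov kernel on a standard Borel space $\mathbb E$. Write $\psi(f)=\int f\,d\psi$ and $\Gamma(dx,dy)=\psi(dx)Q(x,dy)$. We assume that there is a Hastings ratio $\rho$, with values in $(0,\infty)$, such that

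$$\psi(dy)Q(y,dx)=\rho(x,y)\,\Gamma(dx,dy),\qquad \rho(x,y)\rho(y,x)=1. \tag{1}$$

Let $\tilde w\ge0$ be a known function with $Z=\psi(\tilde w)\in(0,\infty)$. Put $w=\tilde w/Z$ and $\pi=w\psi$. We make no irreducibility or mixing assumption.

Let $\mathcal G$ be the set of finite non-negative functions $g$ with $\psi(g)<\infty$. The user chooses $g\in\mathcal G$ and $\tau>0$. Set $\kappa=\tau Z$, so that $\tau\tilde w=\kappa w$, and define

$$c_g(x,y)=\min\{g(x),\,g(y)\rho(x,y)\}.$$

**Algorithm 1:** (One tour.)

STEP I: Draw $x\sim\psi$.

STEP II: Choose one of the following actions with odds $1:g(x):\tau\tilde w(x)$.

- (a) End the tour.
- (b) Draw $y\sim Q(x,\cdot)$ and replace $x$ by $y$ with probability $c_g(x,y)/g(x)$.
- (c) Record $x$.

STEP III: Unless the tour has ended, return to Step II.

Independent tours produce the records $X_1,X_2,\ldots$. If $N$ tours give $M$ records, we estimate $Z$ by $\hat Z=M/(N\tau)$.

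Actions (a) and (b), with the restarts, form an auxiliary chain with stationary distribution proportional to $(1+g)\psi$. Each of its states is recorded a geometric number of times. The choice $g=0$ is the original SR algorithm. The number of draws does not depend on $\tau$, so a lower bound on $Z$ suffices to arrange $\kappa\ge1$.

### 2.2 The Competing Algorithms

A *call* is a draw from $\psi$, or a draw from $Q(x,\cdot)$ at a point $x$ of the caller's choice. An algorithm may choose each call, and its stopping time, using its whole history and extra randomness. It knows $\tilde w$ and $\rho$, and other computation is free.

A general purpose method is valid whatever the underlying reference measure. We require this only locally. For a symmetric function $s(x,y)$ with $|s|\le1/2$, let $\bar s(x)=\int s(x,y)Q(x,dy)$ and

$$\psi_s=\frac{1+\bar s}{1+\psi(\bar s)}\,\psi,\qquad Q_s(x,dy)=\frac{1+s(x,y)}{1+\bar s(x)}\,Q(x,dy).$$

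We call $(\psi_s,Q_s)$ a *neighbour* of the problem. It satisfies (1) with the same $\rho$, and its normalizing constant is

$$Z_s=\psi_s(\tilde w)=Z\,\frac{1+\pi(\bar s)}{1+\psi(\bar s)}. \tag{2}$$

Let $P_s$ be the law of a run whose calls are answered by $(\psi_s,Q_s)$. An algorithm with output $Z^-$ *certifies $Z$ to accuracy $\epsilon$* if

$$P_s(Z^->Z_s)\le\tfrac14\ \text{ for every neighbour},\qquad P_0\{Z^-\ge(1-\epsilon)Z\}\ge\tfrac34 .$$

Its *cost* is the expected number of calls under $P_0$. Let $\epsilon_N$ be the infimum of the accuracies attainable at cost at most $N$.

The competitor has to be accurate and cheap only on the given problem. In particular, suppose an estimator has relative error at most $\epsilon$ with probability $3/4$ on every neighbour. After division by $1+\epsilon$, it certifies $Z$ to accuracy $2\epsilon$.

The model allows non-reversible, adaptive and interacting schemes built from $Q$. It does not cover methods whose validity uses further analytic facts, such as the integral of a proposal density. Nor does it cover a free choice among several proposal kernels.

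## 3 Analysis

### 3.1 Basic Properties

For bounded $h$ define

$$\mathcal E_g(h)=\frac12\iint c_g(x,y)\{h(x)-h(y)\}^2\,\Gamma(dx,dy),\qquad D_g(h)=\psi(h^2)+\mathcal E_g(h).$$

Let $\mathcal H$ be the set of measurable functions with values in $[0,1]$. For real $N\ge1$ put

$$\delta_N(g)=\sup\{\pi(h):h\in\mathcal H,\ ND_g(h)\le1\}.$$

Constant functions show that $\delta_N(g)\ge N^{-1/2}$.

**Theorem 1** *Let $g\in\mathcal G$.*

*(i) A tour makes $1+\psi(g)$ calls on average, and its expected number of records in a set $S$ is $\kappa\pi(S)$.*

*(ii) The records form a Markov chain that is reversible with respect to $\pi$.*

*(iii) If $N$ tours give $M$ records and $|f|\le1$, then*

$$E\Big|\frac1{\kappa N}\sum_{j=1}^Mf(X_j)-\pi(f)\Big|\le3\delta_N(g)+(\kappa N)^{-1/2}. \tag{3}$$

With $f=1$, the left side of (3) is $E|\hat Z/Z-1|$. No burn-in is needed.

### 3.2 SR and an Arbitrary Algorithm

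Consider an algorithm of cost at most $N$. Let $\mu(S)$ be its expected number of calls to $Q$ from points of $S$, under $P_0$. Write the absolutely continuous part of $\mu$ as $Nb\,\psi$. We call $b$ the *occupation density*; it satisfies $\psi(b)\le1$.

**Theorem 2** *Suppose that an algorithm of cost at most $N$ certifies $Z$ to accuracy $\epsilon$. Then every $g\in\mathcal G$ with $g\ge1+w+b$ satisfies*

$$\delta_N(g)\le\tfrac92\,\epsilon+2N^{-1/2}.$$

With $g=1+w+b$ and $\kappa\ge1$, $N$ tours of Algorithm 1 cost at most $4N$ and have error $O(\epsilon+N^{-1/2})$. Only the competitor's allocation of calls has been retained. Its memory and its estimator can be discarded.

### 3.3 The Optimal Error

Define

$$[h]^2=\sup_{g\in\mathcal G,\ \psi(g)>0}\frac{\mathcal E_g(h)}{\psi(g)},\qquad d_N=\sup\Big\{\pi(h):h\in\mathcal H,\ \psi(h^2)\le\frac1N,\ [h]^2\le\frac1N\Big\}. \tag{4}$$

The last constraint is a Lipschitz condition. It holds, for example, if $h$ changes by at most $\sqrt{2/N}$ along each proposed move. So $d_N$ measures how well a slowly varying function can separate $\pi$ from $\psi$. When $\rho\equiv1$, integration over the level sets of $g$ gives

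$$[h]^2=\sup_{\psi(S)>0}\frac1{2\psi(S)}\iint_{S\times S}\{h(x)-h(y)\}^2\,\Gamma(dx,dy).$$

**Theorem 3** *For every problem satisfying (1) and every integer $N\ge1$,*

$$\tfrac19\,d_N\le\epsilon_N+N^{-1/2}\le425\,d_N. \tag{5}$$

*There is $g\in\mathcal G$ with $\psi(g)\le3$ and $\delta_N(g)\le2d_N$. With this $g$ and $\kappa\ge1$, $N$ tours give $E_s|\hat Z/Z_s-1|\le33d_N$ on every neighbour.*

### 3.4 Rate of Convergence

A small value of $\delta_N(g)$ does not make the auxiliary chain mix quickly. The chain may contain deep traps that do not affect the estimate. The next result removes all of them without destroying the routes from $\psi$ to $\pi$. We write $\|\cdot\|$ for total variation distance, with maximum 1.

**Theorem 4** *Let $g_0\in\mathcal G$ with $\psi(g_0)\le3$, and put $\delta=\delta_N(g_0)$. There are functions $0\le g\le g_0$ and $0\le F\le w$ with*

$$\delta_N(g)\le3\delta,\qquad\psi(w-F)\le\tfrac52\delta,$$

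*for which the following hold.*

*(i) From every starting point, the expected number of calls to $Q$ before the tour ends is at most $N$.*

*(ii) Every bounded $h$ satisfies $\psi\{(1+g+F)h^2\}\le3N\,D_g(h)$.*

*(iii) Suppose that $\delta\le1/5$, and let $\pi'=F\psi/\psi(F)$. Run Algorithm 1 with recording odds $F/(2N\delta)$, and let $K$ be the transition kernel of the records. Then, for every $x$ and $j$,*

$$\|K^j(x,\cdot)-\pi'\|\le2^{-j},\qquad\|\pi'-\pi\|\le\tfrac52\delta .$$

*A transition of $K$ from any point takes at most $6N$ calls on average.*

The theorem applies to the function supplied by Theorem 3, and also to $g_0=1+w+b$ for any competitor. In the uniform ergodicity theorem of Sahu and Zhigljavsky, the time scale is $\sup w$. Here it is the competitor's budget. A small part of the target has to be given up, since accuracy $\epsilon$ says nothing about a part of $\pi$ whose mass is much less than $\epsilon$.

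The result can be stated for the ordinary Metropolis–Hastings algorithm. Call a probability measure $\nu=m\psi$ an *$\eta$-bridge* if

$$5m\ge1\quad\text{and}\quad\psi\{(w-5m)_+\}\le\eta .$$

Thus $5\nu$ dominates $\psi$, and it dominates $\pi$ apart from mass $\eta$. The *Metropolis chain of $\nu$* tosses a fair coin and makes a Metropolis–Hastings update for $\nu$, with proposal $\psi$ or $Q$ accordingly.

**Corollary 1** *If an algorithm of cost at most $N$ certifies $Z$ to accuracy $\epsilon$, there is a $(12\epsilon+5N^{-1/2})$-bridge whose Metropolis chain has spectral gap at least $1/(6N)$. Its density satisfies $m\le2+2w+b$.*

*Conversely, if the Metropolis chain of some $\eta$-bridge has gap at least $\gamma\in(0,1]$, then $d_N\le\eta+6(\gamma N)^{-1/2}$ for all $N$.*

At fixed accuracy, therefore, the cost of the best algorithm and the relaxation time of the best bridge agree, up to constant factors in cost and accuracy.

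## 4 Regeneration and Adaptation

### 4.1 The Adaptive Algorithm

The functions $g$ in Section 3 are not available to the user. In practice one has shapes $\chi_1,\ldots,\chi_n\ge0$, such as powers of $\tilde w$, with unknown integrals $z_k=\psi(\chi_k)\in(0,\infty)$. The ideal choice

$$g^*=\sum_{k=1}^n\chi_k/z_k$$

dominates every mixture of the normalized shapes.

We learn the $z_k$ by adapting only when the sampler is in trouble, as Sahu and Zhigljavsky do. A change takes effect at the next regeneration, as in Gilks *et al.* (1998). The update resembles self-healing umbrella sampling (Marsili *et al.*, 2006; Fort *et al.*, 2017).

Put $\chi_0=\tilde w$ and $z_0=Z$. Choose initial values $\ell_0,\ldots,\ell_n$ and positive integers $N$ and $R$.

**Algorithm 2:** Repeat the following batch $R$ times, and report the median of the $R$ estimates.

STEP I: Run fresh tours with $g=\sum_{k\ge1}\chi_k/\ell_k$ and $\tau=1/\ell_0$. Give each record type 0. Give each call to $Q$ from $x$ a type $k\ge1$, with probability proportional to $\chi_k(x)/\ell_k$. Let $S_k$ count the actions of type $k$ in this batch.

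STEP II: Stop when $N$ tours are complete, or when $\sum_kS_k=NR$. In the second case the batch is *in trouble*. In both cases the estimate is $\ell_0S_0/N$.

STEP III: If the batch is in trouble, multiply each $\ell_k$ by $1+S_k/(NR)$.

### 4.2 Theoretical Results

**Theorem 5** *Suppose that the initial values satisfy $0<\ell_k\le z_k$ and*

$$R\ge16\sum_{k=0}^n\log_2(1+z_k/\ell_k).$$

*Algorithm 2 makes at most $NR(R+1)$ calls. With probability at least $3/4$, its relative error is at most $176\,\delta_N(g^*)$.*

The shapes need not be ordered, and the intermediate $z_k$ need not be estimable. The initial values may be exponentially too small.

For example, let $e^{-L}\le\tilde w\le1$ for an integer $L\ge1$. Use the shapes $\tilde w^{j/L}$, $0\le j\le L$, and initial values $e^{-L}$. Every tempered density $\tilde w^\beta/\psi(\tilde w^\beta)$ with $0\le\beta\le1$ is at most $eg^*$. Suppose that a competitor of cost at most $N$ certifies $Z$ to accuracy $\epsilon$, and that its occupation density is bounded by some mixture of tempered densities. Then $1+w+b\le5g^*$. Since $\delta_N(g^*)\le\sqrt5\,\delta_N(5g^*)$, Theorems 2 and 5 give error $O(\epsilon+N^{-1/2})$ in $O(NL^4)$ calls. The competitor's temperatures and weights need not be known.

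## 5 Examples

### 5.1 Independent Draws

If $Q(x,\cdot)$ is the point mass at $x$, only the draws from $\psi$ are useful. Then $[h]=0$ and $d_N=\delta_N(0)$. The original SR algorithm attains the order of error in (5) for every target and budget, even when the weights have infinite variance.

### 5.2 Proposals Reversible for the Base

Suppose that $\rho\equiv1$. This covers symmetric moves with a uniform base, and moves that are reversible for the prior in a Bayesian problem. Let $H=\pi(\log w)$. The usual error calculation for ideal nested sampling (Skilling, 2006) suggests a cost of order $H^2/\epsilon^2$. We show that a quadratic cost is necessary on every problem, however good the proposal.

Consider a sequence of estimators $\hat Z_N$ of cost at most $N$. Call it *regular with variance $v$* if, for every uniformly bounded sequence of symmetric functions $s_N$,

$$\sqrt N\log\big(\hat Z_N/Z_{s_N/\sqrt N}\big)\Rightarrow\mathcal N(0,v)\quad\text{under }P_{s_N/\sqrt N}.$$

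Let $\lambda=\max_{y>0}y/\cosh y=0.6627\ldots$, so that $\lambda^{-2}=2.276\ldots$.

**Theorem 6** *Assume that $\rho\equiv1$.*

*(i) Suppose that $\pi(\log w\ge\bar H)\ge1/2$ with $\bar H\ge16$. For $0<\epsilon\le1/20$, every algorithm that certifies $Z$ to accuracy $\epsilon$ has cost greater than $\bar H^2/(1600\,\epsilon^2)$.*

*(ii) If $1\le H<\infty$, every regular sequence satisfies*

$$\sqrt v\ge H/\lambda-CH^{1/3},$$

*where $C$ is an absolute constant.*

*(iii) There are problems with arbitrarily large $H$ on which a regular sequence has $\sqrt v\le H/\lambda+4$.*

### 5.3 A Stepped Witch's Hat

Let $\Delta=2.399\ldots$ be twice the maximizer of $y/\cosh y$, and let $p=1/(1+e^\Delta)$. On $\{0,\ldots,L\}$ let $Q$ step up with probability $p$ and down otherwise, holding when the step would leave the space. Let $\psi(k)\propto e^{-k\Delta}$, so that $\rho\equiv1$, and let $\tilde w$ be the indicator of $L$. Then $H=-\log\psi(L)\ge L\Delta$.

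The original SR algorithm needs $e^H$ draws on average to reach the top. Now take $g(k)=1/\{(L+1)\psi(k)\}$. Then $\psi(g)=1$, and each edge has weight $p/(L+1)$ in $\mathcal E_g$. By Cauchy–Schwarz,

$$h(L)^2\le\{1/\psi(0)+L(L+1)/p\}\,D_g(h),$$

so $\delta_N(g)\le4(L+1)/\sqrt N$. Algorithm 1 therefore attains the order in Theorem 6(i). The same example proves part (iii).

## 6 Discussion

Within the black-box model, the difficulty of computing a normalizing constant lies in deciding where to make the calls. Once that allocation is known, a reversible chain with geometric repetitions does as well as any other scheme, up to constants and the error $N^{-1/2}$. It can also be made uniformly ergodic.

The quantity $d_N$ does not charge for discovering the allocation, because both SR and its competitors may be tuned to the problem. The lower bounds are stronger for this reason, but the upper bounds of Section 3 are existence statements. Theorem 5 is constructive only within a given family of shapes, and we do not claim that its overhead is optimal. Apart from $\lambda$, the constants have not been optimized.

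## Appendix: Theorem Proofs

By (1), the measure $c_g\Gamma$ is symmetric. For bounded $u$ put

$$A_gu(x)=u(x)+\int c_g(x,y)\{u(x)-u(y)\}\,Q(x,dy).$$

Then $\psi(hA_gu)=D_g(u,h)$ for bounded $h$, where $D_g(\cdot,\cdot)$ is the bilinear form of $D_g$.

Also by (1), if $\psi(S)=0$ then $Q(x,S)=0$ for almost every $x$. By iteration, every null set lies in a null set $S$ such that $Q(x,S)=0$ for all $x\notin S$. We call such a set *inaccessible*.

Let $o=1+g+\kappa w$ be the total odds, and let $P$ be the sub-Markov kernel of one action within a tour. Then

$$o\,(u-Pu)=A_gu. \tag{A.1}$$

**Lemma A.1** *Let $u\ge0$ be bounded, and suppose that $A_gu\ge\varphi\ge0$ outside an inaccessible null set $S$. Suppose that actions of a certain kind are taken with odds $\varphi$. Their expected number in a tour started at $x\notin S$ is at most $u(x)$.*

**Proof.** By (A.1), the expected number is $\sum_{t\ge0}P^t(\varphi/o)(x)\le\sum_{t\ge0}P^t(u-Pu)(x)\le u(x)$. □

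The next lemma is an obstacle problem with a bound of Lewy–Stampacchia type.

**Lemma A.2** *For $g\in\mathcal G$ and $\delta>0$, the functional $ND_g(h)-2\pi(h)/\delta$ has a minimizer $u\in\mathcal H$. The function $F=N\delta A_gu$ satisfies $0\le F\le w$ almost everywhere, and the minimum equals*

$$-\{\psi(Fu)+2\psi(w-F)\}/\delta. \tag{A.2}$$

*If $\delta=\delta_N(g)$, the minimum is at least $-2$.*

**Proof.** The set $\mathcal H$ is convex and weakly compact in $L^2(\psi)$. The functional is convex, and it is norm continuous on $\mathcal H$ by dominated convergence. Hence it is weakly lower semicontinuous and has a minimizer.

The first order condition is $\psi\{(F-w)(h-u)\}\ge0$ for all $h\in\mathcal H$. Thus, almost everywhere, $u=1$ where $F<w$, and $u=0$ where $F>w$. At a point with $u=0$ we have $A_gu\le0$, so the second case does not occur. At a point with $u=1$ we have $A_gu\ge1$. Hence $0\le F\le w$ and $(w-F)u=w-F$. Since $ND_g(u)=\psi(Fu)/\delta$, formula (A.2) follows.

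For the last claim, rescaling $h$ gives

$$\pi(h)\le\delta_N(g)\max\{1,\sqrt{ND_g(h)}\}\le\delta_N(g)\{1+ND_g(h)/2\}.\qquad\square$$

**Proof of Theorem 1.** (i) Put $\omega=o\psi$. The finite measure $\omega(dx)P(x,dy)$ is symmetric and $P1=1-1/o$. Hence $\omega P=\omega-\psi$, and

$$\sum_{t<T}\psi P^t=\omega-(P^T1)\,\omega .$$

The decreasing limit $q=\lim P^T1$ satisfies $Pq=q$. Therefore $\psi(q)=\omega(q)-\omega P(q)=0$, and so $\sum_t\psi P^t=\omega$. Multiplying by the probabilities $g/o$ and $\kappa w/o$ proves (i).

(ii) Let $B$ be the sub-Markov kernel of a non-recording action, with action (a) followed by a new draw from $\psi$. The measure $\omega(dx)B(x,dy)$ is the sum of $\psi\otimes\psi$, $c_g\Gamma$ and a diagonal measure, so it is symmetric. Put $r=\kappa w/o$. The next record has kernel $K(x,dy)=\sum_jB^j(x,dy)r(y)$. This has mass one for almost every $x$, because tours end and a fresh tour has a positive chance of recording. Since $\kappa\pi=r\omega$, the measure $\pi(dx)K(x,dy)$ is symmetric.

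(iii) Apply Lemma A.2 with $\delta=\delta_N(g)$, and put $a=\psi(Fu)/\delta$. Then

$$0\le a\le2,\qquad2\psi(w-F)\le(2-a)\delta. \tag{A.3}$$

Independently mark a record at $x$ as good with probability $F(x)/w(x)$. The remaining records, after centring, contribute at most $2\psi(w-F)$ to the left side of (3).

Let $G$ be the number of good records in a tour. Then $EG=\kappa\psi(F)\le\kappa$. By Lemma A.1, a good record at $x$ is followed on average by at most $\kappa N\delta u(x)$ others in its tour. Hence $E\{G(G-1)\}\le2\kappa^2N\delta\,\psi(Fu)$. The tours are independent and $|f|\le1$, so the good records contribute at most

$$\{EG^2/(\kappa^2N)\}^{1/2}\le(\kappa N)^{-1/2}+\delta\sqrt{2a}.$$

Finally, $2-a+\sqrt{2a}\le5/2$. □

For an algorithm of cost at most $N$ and a bounded symmetric $s$, define

$$J(s)=N\,\mathrm{Var}_\psi(\bar s)+\int\mathrm{Var}_{Q(x,\cdot)}\{s(x,\cdot)\}\,\mu(dx).$$

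**Lemma A.3** *(i) If $\|s\|_\infty\le1/2$, then $\mathrm{KL}(P_0\,\|\,P_s)\le J(s)/\{2(1-\|s\|_\infty)^2\}$.*

*(ii) Let $g\in\mathcal G$ be positive and let $h\ge0$ be bounded. There is a symmetric $s$ with $0\le s(x,y)\le\max\{h(x),h(y)\}$ such that the function $e(x)=\int\{s(x,y)-h(x)\}^2Q(x,dy)$ satisfies*

$$(\bar s-h)^2\le e,\qquad J(s)\le N\{\psi(\bar s^2)+\psi(be)\}, \tag{A.4}$$

$$\psi(ge)=\frac12\iint\frac{g(x)g(y)\rho(x,y)}{g(x)+g(y)\rho(x,y)}\{h(x)-h(y)\}^2\,d\Gamma\le\mathcal E_g(h). \tag{A.5}$$

**Proof.** (i) A call to $Q$ from $x$ has relative entropy

$$\log\{1+\bar s(x)\}-\int\log\{1+s(x,y)\}\,Q(x,dy).$$

Taylor's theorem about $1+\bar s(x)$ bounds this by the variance of $s(x,\cdot)$ divided by $2(1-\|s\|_\infty)^2$. A call to $\psi$ is treated in the same way. Apply the chain rule to the first $t$ calls and let $t\to\infty$.

(ii) Write $\alpha=g(x)$ and $\alpha'=g(y)\rho(x,y)$, and set

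$$s(x,y)=\frac{\alpha h(x)+\alpha'h(y)}{\alpha+\alpha'}.$$

This is symmetric by (1). Redefine $s$ to be zero whenever either argument lies in a $\psi$-null set carrying the singular part of $\mu$. The change affects only a $\Gamma$-null set, and it makes the singular part contribute nothing to $J(s)$. Now (A.4) follows from Jensen's inequality and the definition of $J$.

The integral $\psi(ge)$ has weight $\alpha\alpha'^2/(\alpha+\alpha')^2$ against $\{h(x)-h(y)\}^2d\Gamma$. Exchanging $x$ and $y$ and using (1) gives the same integral with weight $\alpha'\alpha^2/(\alpha+\alpha')^2$. The average of the two expressions is (A.5). □

**Proof of Theorem 2.** Let $s$ be symmetric with $\|s\|_\infty\le1/2$, and suppose that $|\pi(\bar s)-\psi(\bar s)|>3\epsilon/2$. Replacing $s$ by $-s$ if necessary, (2) gives $Z_s<(1-\epsilon)Z$. The event $\{Z^-\ge(1-\epsilon)Z\}$ then has probability at least $3/4$ under $P_0$ and at most $1/4$ under $P_s$. So $\mathrm{KL}(P_0\|P_s)\ge\frac12\log3>\frac12$, and Lemma A.3(i) gives $J(s)>1/4$. By rescaling, every bounded symmetric $s$ therefore satisfies

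$$|\pi(\bar s)-\psi(\bar s)|\le3\epsilon\max\{\|s\|_\infty,\sqrt{J(s)}\}. \tag{A.6}$$

Let $h\in\mathcal H$ with $ND_g(h)\le1$, and take $s$ from Lemma A.3(ii). Since $g\ge1+w+b$,

$$J(s)\le N\{2\psi(h^2)+2\psi(e)+\psi(be)\}\le2ND_g(h)\le2.$$

Write

$$\pi(h)=\{\pi(\bar s)-\psi(\bar s)\}+\psi(h)+\psi(\bar s-h)-\pi(\bar s-h).$$

The first term is at most $3\sqrt2\,\epsilon$ by (A.6). By Cauchy–Schwarz, the other three sum to at most

$$\sqrt3\,\{\psi(h^2)+\psi(e)+\pi(e)\}^{1/2}\le\sqrt{3/N}.\qquad\square$$

We use the following form of the theorem of Sion (1958). Let $X$ and $Y$ be convex subsets of topological vector spaces, with $X$ compact. If a real function is convex and lower semicontinuous on $X$, and concave and upper semicontinuous on $Y$, then $\min_X\sup_Y=\sup_Y\min_X$. We apply it to

$$\Psi_\delta(g,h)=ND_g(h)-\psi(g)-2\pi(h)/\delta .$$

Its properties in $h$ were checked in Lemma A.2. It is concave in $g$ because $c_g$ is a minimum of linear functions of $g$. For $h\in\mathcal H$ we have $|\mathcal E_g(h)-\mathcal E_{g'}(h)|\le\psi(|g-g'|)$. Hence it is also weakly upper semicontinuous in $g\in L^1(\psi)$.

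**Proof of Theorem 3.** For the lower bound, take $g=1+w+b$ in Theorem 2. If $h$ is admissible in (4), then $ND_g(h)\le1+\psi(g)\le4$. Hence $d_N\le2\delta_N(g)\le9\epsilon+4N^{-1/2}$.

For the upper bound put $\delta=d_N$, and note that $\delta\ge N^{-1/2}$. Since $\mathcal E_g(h)$ is homogeneous in $g$, the supremum $\sup_g\Psi_\delta(g,h)$ is infinite unless $N[h]^2\le1$. In that case it equals $N\psi(h^2)-2\pi(h)/\delta$. This is at least $-2$, because rescaling $h$ gives $\pi(h)\le\delta\{1+N\psi(h^2)/2\}$.

By Sion's theorem, some $g\in\mathcal G$ has $\Psi_\delta(g,h)\ge-3$ for all $h\in\mathcal H$. Taking $h=0$ gives $\psi(g)\le3$. Taking $h$ with $ND_g(h)\le1$ gives $\delta_N(g)\le2d_N$. By (3), $E|\hat Z/Z-1|\le7d_N$.

On a neighbour, the measures $\psi$ and $\Gamma$ and the constant $\kappa$ are multiplied by at least $1/3$. The target is multiplied by at most 3. So $\delta_N(g)$ grows by a factor of at most $3\sqrt3$, and (3) bounds the error by $19\sqrt3\,d_N\le33d_N$.

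By Markov's inequality, $Z^-=\hat Z/(1+132d_N)$ certifies $Z$ to accuracy $(132+28)d_N$. Thus $\epsilon_{4N}\le160d_N$. For $N\ge4$, apply this with $N'=\lfloor N/4\rfloor\ge N/7$. Rescaling in (4) gives $d_{N'}\le\sqrt7\,d_N$, and $160\sqrt7+1\le425$. For $N\le3$, use $\epsilon_N\le1$. □

**Proof of Theorem 4.** The set $\{g:0\le g\le g_0\}$ is convex and weakly compact in $L^1(\psi)$. By Sion's theorem and compactness, $\Psi_\delta$ has a saddle point $(g,u)$ on the product of this set with $\mathcal H$. Here $g$ maximizes and $u$ minimizes. By Lemma A.2, the saddle value is at least

$$\min_h\Psi_\delta(g_0,h)\ge-2-\psi(g_0)\ge-5 .$$

So $\Psi_\delta(g,h)\ge-5$ for all $h\in\mathcal H$, which gives $\delta_N(g)\le3\delta$. Put $F=N\delta A_gu$. Lemma A.2 gives $0\le F\le w$ almost everywhere, and (A.2) gives $\psi(w-F)\le5\delta/2$.

We now use the optimality of $g$. Let

$$\sigma(x)=\int c_g(x,y)\{u(x)-u(y)\}^2\,Q(x,dy).$$

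Setting $g$ to zero on a set $S$ removes only the edges that meet $S$. By symmetry, this lowers $\mathcal E_g(u)$ by at most $\psi(\sigma1_S)$. Hence

$$0\ge\Psi_\delta(g1_{S^c},u)-\Psi_\delta(g,u)\ge\psi\{(g-N\sigma)1_S\}.$$

Since $S$ is arbitrary, $g\le N\sigma$ almost everywhere.

Let $V=2u-u^2$, which takes values in $[0,1]$. The identity

$$V(x)-V(y)=2\{1-u(x)\}\{u(x)-u(y)\}+\{u(x)-u(y)\}^2$$

and the inequality $A_gu\ge0$ give

$$A_gV=2(1-u)A_gu+u^2+\sigma\ge g/N. \tag{A.7}$$

Enclose all exceptional points in an inaccessible null set, and set $g=F=0$ there. The relations above are unchanged outside this set.

(i) Apply Lemma A.1 to $NV$, with $\varphi=g$. On the null set no call to $Q$ is made.

(ii) The function $U=1+NV+N\delta u$ satisfies $1\le U\le3N$ and $A_gU\ge1+g+F$ almost everywhere. The inequality between arithmetic and geometric means gives

$$\{U(x)-U(y)\}\Big\{\frac{h(x)^2}{U(x)}-\frac{h(y)^2}{U(y)}\Big\}\le\{h(x)-h(y)\}^2 .$$

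Therefore

$$\frac{\psi\{(1+g+F)h^2\}}{3N}\le\psi\Big(\frac{h^2}{U}A_gU\Big)=D_g(U,h^2/U)\le D_g(h).$$

(iii) Both $\pi$ and $\pi'$ dominate $F\psi$, so $\|\pi'-\pi\|\le\psi(w-F)$. Also $\psi(F)\ge1/2$. Theorem 1(ii), applied to the target $\pi'$, shows that $\pi'$ is invariant for $K$.

The recording odds equal $A_g(u/2)$ outside the null set and vanish on it. By Lemma A.1, the expected number of further records in the current tour is at most $1/2$ from any point. Together with (i), this shows that the tour ends almost surely, and that it ends without another record with probability at least $1/2$. Hence $K(x,\cdot)\ge\phi/2$ for every $x$, where $\phi$ is the law of the first record after a fresh start. This minorization gives the bound $2^{-j}$.

A fresh tour has on average $\psi(F)/(2N\delta)\ge1/(4N\delta)$ records. Given that it has one, it has on average at most $3/2$. It therefore has a record with probability at least $1/(6N\delta)$. Each fresh tour makes at most 4 calls on average. By (i) and Wald's identity, a transition takes at most $N+24N\delta\le6N$ calls on average. □

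**Proof of Corollary 1.** The Metropolis chain of $\nu=m\psi$ has Dirichlet form

$$\mathcal D(h)=\frac14\iint\min\{m(x),m(y)\}\{h(x)-h(y)\}^2\psi(dx)\psi(dy)+\frac12\mathcal E_m(h).$$

Apply Theorems 2 and 4 with $g_0=1+w+b$. Put $a=\psi(1+g+F)\in[1,5]$ and $m=(1+g+F)/a$. This is a bridge with the stated $\eta$ and density bound. For bounded $h$ with $\psi(h)=0$, Theorem 4(ii) gives

$$\mathcal D(h)\ge\frac{D_g(h)}{2a}\ge\frac{\nu(h^2)}{6N}\ge\frac{\mathrm{Var}_\nu(h)}{6N}.$$

Both ends are unchanged when a constant is added to $h$, so the gap is at least $1/(6N)$.

Conversely, let $h$ be admissible in (4). Since $\{h(x)-h(y)\}^2\le h(x)^2+h(y)^2$, we have $\mathcal D(h)\le\frac12\psi(h^2)+\frac12[h]^2\le1/N$. Hence $\mathrm{Var}_\nu(h)\le1/(\gamma N)$. The two bridge conditions and Cauchy–Schwarz give

$$\pi(h)\le\eta+\nu(h)+\sqrt{5\,\mathrm{Var}_\nu(h)},\qquad\nu(h)\le\psi(h)+\sqrt{5\,\mathrm{Var}_\nu(h)}.$$

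The claim follows from $\psi(h)\le N^{-1/2}$ and $1+2\sqrt5\le6$. □

**Proof of Theorem 5.** A batch makes at most $N+NR$ calls. By the occupation formula in the proof of Theorem 1(i), $E(S_k\mid\text{past})\le Nz_k/\ell_k$. So the expected increase of $\ell_k$ in a batch is at most $z_k/R$. Writing $\ell_k^0$ for the initial value, we have throughout the run

$$E\ell_k\le\ell_k^0+z_k\le2z_k. \tag{A.8}$$

Each batch in trouble at least doubles $\prod_k\ell_k$. By Jensen's inequality and (A.8), the expected number of such batches is at most $\sum_k\log_2(1+z_k/\ell_k^0)\le R/16$.

Let $g$ be the random function used in a given batch. Where $g^*(x)>0$, Jensen's inequality gives

$$\frac{g^*(x)}{g(x)}\le\sum_{k\ge1}\frac{\chi_k(x)}{z_kg^*(x)}\cdot\frac{\ell_k}{z_k}.$$

Thus $E\{g^*(x)/g(x)\}\le2$. Wherever $c_{g^*}>0$, the ratio $c_{g^*}/c_g$ is at most $g^*(x)/g(x)+g^*(y)/g(y)$, so its mean is at most 4.

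Apply Lemma A.2 to $g^*$ with $\delta=\delta_N(g^*)$, and define $a$ as in (A.3). Put

$$T=\psi(u^2)+\frac12\iint_{c_{g^*}>0}\frac{c_{g^*}^2}{c_g}\{u(x)-u(y)\}^2\,d\Gamma .$$

Then $E(NT)\le4ND_{g^*}(u)=4a$. For $h\in\mathcal H$ with $ND_g(h)\le1$, Cauchy–Schwarz gives

$$\pi(h)\le\psi(w-F)+N\delta D_{g^*}(u,h)\le\psi(w-F)+\delta\sqrt{NT}.$$

Hence $E\delta_N(g)\le\delta(1-a/2+2\sqrt a)\le3\delta$.

For the analysis only, continue each interrupted batch until it has $N$ complete tours. By (3) and (A.8), the completed estimate has mean relative error at most $9\delta+\sqrt{2/N}\le11\delta$. Its error exceeds $176\delta$ with probability at most $1/16$.

The expected fraction of batches that are in trouble, or whose completed estimate has such an error, is therefore at most $1/8$. With probability at least $3/4$ this fraction is less than one half. The median then has error at most $176\delta$. □

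**Proof of Theorem 6.** (i) Suppose that the cost is at most $N=(\bar H/40\epsilon)^2$. Let $g=1+w+b$ and $h=\min(\log g,\bar H)/\bar H$, so that $\pi(h)\ge1/2$.

For $t\ge1$ we have $\log^2t\le4e^{-2}t$. Apply this to $g(x)$, and to the ratio of the larger to the smaller of $g(x)$ and $g(y)$. Both marginals of $\Gamma$ equal $\psi$, so

$$\bar H^2D_g(h)\le8e^{-2}\psi(g)\le4 .$$

The function $20\epsilon h$ is thus admissible for $\delta_N(g)$, and $\delta_N(g)\ge10\epsilon$. Theorem 2 gives $\delta_N(g)\le4.5\epsilon+80\epsilon/\bar H\le9.5\epsilon$, a contradiction.

(ii) Put $\eta=H^{-2/3}$ and fix $B<\infty$. For the $N$th algorithm, with occupation density $b$, let

$$g=b+\eta(1+w),\qquad h=\min\{\log_+(\eta g),B\}.$$

Take $s_N$ and $e$ from Lemma A.3(ii), so that $0\le s_N\le B$. With $t=\log\{g(x)/g(y)\}$ we have $|h(x)-h(y)|\le|t|$ and

$$\frac{g(x)g(y)}{g(x)+g(y)}\,t^2=\{g(x)+g(y)\}\frac{(t/2)^2}{\cosh^2(t/2)}\le\lambda^2\{g(x)+g(y)\}.$$

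So (A.5) gives $\psi(ge)\le\lambda^2(1+2\eta)$. In particular, $\pi(e)\le2/\eta$.

Next, $\psi(h^2)\le\eta\psi(g)\le3\eta$, and hence $\psi(\bar s_N^2)\le2\psi(h^2)\le6\eta$. By (A.4),

$$J(s_N)/N\le\lambda^2+7\eta,$$

and the quantity $a_N=\pi(\bar s_N)-\psi(\bar s_N)$ satisfies

$$a_N\ge\pi\big[\min\{\log_+(\eta^2w),B\}\big]-\sqrt{2/\eta}-\sqrt{6\eta}.$$

Pass to a subsequence on which $a_N\to a$. By regularity and (2), $\sqrt N\log(\hat Z_N/Z)$ converges to $\mathcal N(0,v)$ under $P_0$, and to $\mathcal N(a,v)$ under $P_{s_N/\sqrt N}$. Relative entropy is lower semicontinuous under weak convergence. Lemma A.3(i) therefore gives $a^2\le v(\lambda^2+7\eta)$. Letting $B\to\infty$,

$$\sqrt{v(\lambda^2+7\eta)}\ge H-2\log(1/\eta)-\sqrt{2/\eta}-\sqrt{6\eta}.$$

Substituting $\eta=H^{-2/3}$ proves (ii).

(iii) Use the problem of Section 5.3. A neighbour is determined by its probabilities $p_0,\ldots,p_L$ of attempting an upward step, through

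$$\psi_s(k+1)/\psi_s(k)=p_k/(1-p_{k+1}).$$

Make $\lfloor N/(L+1)\rfloor$ calls from each state, and substitute the observed frequencies into the resulting formula for $\psi_s(L)$. Return 1 if any frequency is 0 or 1. The central limit theorem for triangular arrays and the delta method show that this sequence is regular.

The derivative of $\log\psi(L)$ with respect to $\log\{\psi(k+1)/\psi(k)\}$ is $\psi(\{0,\ldots,k\})$, which lies in $[0,1]$. So its derivative with respect to each $p_k$ lies between 0 and $1/\{p(1-p)\}$. It follows that

$$v\le\frac{(L+1)^2}{p(1-p)}=4(L+1)^2\cosh^2(\Delta/2)=\frac{(L+1)^2\Delta^2}{\lambda^2}.$$

Since $H\ge L\Delta$ and $\Delta/\lambda<4$, we obtain $\sqrt v\le H/\lambda+4$. □
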